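# On Trading Depth for a Carry in Masked Diffusion Models of Tractable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent masked diffusion models pass a hidden state, the *carry*, from one denoising step to the next. We determine how much network depth this saves on *tractable* distributions, those whose generating polynomial has a polynomial-size arithmetic circuit of any depth. Examples are hidden Markov models, probabilistic grammars, probabilistic circuits and determinantal processes. For denoisers made of bilinear layers, with polynomial width and exact arithmetic, we prove three results.

*i)* With a carry, two layers compute the exact posterior marginals of every tractable distribution, under every policy that reveals one token per step.

*ii)* For length $L$, up to $u$ tokens per step and a carry that spans $W$ steps, the worst-case depth is $\Theta(\log 2u+(\log L)/W)$.

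*iii)* Without a carry or remasking, depth at most $\frac12\log_2(L-1)-3$ leaves the sampler at total variation at least $1-4/L$ from a hidden Markov model with a polynomially large vocabulary. This holds for every unmasking policy.

For circuits with integer constants, a constant-depth version holds for Boolean threshold circuits, and gives a general theorem in dynamic complexity. The results concern what networks can represent, not what training finds.

## 1 Introduction

Masked diffusion models (MDMs) call a denoiser repeatedly and commit a few tokens after each call (Sahoo et al., 2024). In the standard sampler, every call starts from scratch. Several recent methods let the denoiser hand a hidden state to the next call (Jo et al., 2026; Xia et al., 2026; Rozonoyer et al., 2026). Madeira et al. (2026) study this carry together with the reveal count $u$ and the window $W$ of backpropagation through time (BPTT). With all three tuned, their MDM matches an autoregressive (AR) model of the same size.

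Their theory bounds the gap to the *best* carry-augmented sampler by $C(J/W-1)^2$ over $J$ steps, under contraction and a Polyak–Łojasiewicz condition. It leaves open how good that sampler is, and whether it beats the best sampler without a carry. They also show that, under a deterministic policy, the carry is a function of the revealed tokens. It can therefore help only a denoiser whose computation is limited.

We answer both questions when the limited resource is depth and the target is tractable. The best general bound we know of without a carry is depth $O(\log L)$, from the depth reduction of Valiant et al. (1983). At polynomial width and one token per step, a carry lowers this to **two bilinear layers**. This holds however sequential the original inference algorithm is, and however adaptively the positions are chosen. Matching lower bounds for bilinear layers give the whole trade-off between depth, $u$ and $W$.

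The construction also applies outside diffusion. Every multilinear polynomial with small integer circuits can be maintained, to polynomially many bits, by constant-depth threshold circuits as its variables change one at a time. Such updates were known for particular problems, including reachability and context-free parsing. To our knowledge, the general statement is new.

## 2 Background

**Notation.** Sequences have length $L\ge2$ over a vocabulary $V$ of size $q\ge2$, and $m\notin V$ is the mask. A state $z\in(V\cup\{m\})^L$ is encoded by its evidence matrix $y(z)\in\{0,1\}^{L\times V}$, where $y_{i,v}=1$ exactly when $z^i\in\{v,m\}$. This encoding and the one-hot encoding are affine functions of each other. We write $\log$ for $\log_2$, and $\tilde O$ hides powers of $\log L$.

**Tractable distributions.** Following Darwiche (2003), associate with a distribution $p$ on $V^L$ the polynomials
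$$F_p(y)=\sum_x p(x)\prod_{i=1}^L y_{i,x^i},\qquad G_p(y)_{i,v}=y_{i,v}\,\frac{\partial F_p}{\partial y_{i,v}}(y).$$
Every row of $G_p$ sums to $F_p$. At $y=y(z)$, the ratio $G_p/F_p$ lists the posterior marginals given $z$. At a general positive $y$, it lists them under soft evidence.

An *arithmetic circuit* of size $s$ is a list of $s$ gates. Each is an input, a real constant, or the sum or product of two earlier gates. All inputs are counted, so $s\ge Lq$. A family of distributions is *tractable* if $F_p$ has circuits of polynomial size. The depth is unrestricted, and gates may compute arbitrary polynomials. This class covers the standard models with exact inference (Broadrick et al., 2025).

**Denoisers.** A *bilinear layer* maps $\xi$ to $A\big((B\xi)\odot(C\xi)\big)$, with $A,B,C$ affine. Its width is the largest dimension involved. A SwiGLU block implements it exactly, because $\mathrm{SiLU}(a)-\mathrm{SiLU}(-a)=a$. A denoiser of depth $D$ is a composition $\mathcal N$ of $D$ such layers acting on the whole state:
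$$(w_j,h_{j+1})=\mathcal N\big(y(z_j),h_j\big).$$
Its prediction at position $i$ is $f^i(v)=w_{i,v}/\sum_{v'}w_{i,v'}$. If the row is zero or has a negative entry, we set $f^i=0$. The denoiser is *exact* if its predictions at masked positions are the posterior marginals whenever the state has positive probability.

The denoiser has *horizon* $W$ if, on any $W$ consecutive inputs, the last output does not depend on the carry supplied with the first. Horizon $1$ means that there is no carry.

**Inference in MDMs.** Sampling starts from the fully masked state $z_0$ and $h_0=0$. Each step draws an independent proposal from $f^i$ at every masked position, and fails if one of these $f^i$ is zero. A *policy* then commits a nonempty subset of the proposals. It may be randomized, use the whole history, inspect the proposals and have unbounded computation. Committed tokens are never remasked. We write $p_{\mathcal N}$ for the law of the output.

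## 3 Mapping the Design Space of a Shallow Denoiser

### 3.1 Exact Posteriors at Constant Depth

Revealing one token can change almost every gate of a circuit. The update cannot simply be computed in advance, because the next position depends on the current predictions. Nevertheless, the following holds (proofs in Appendix A).

**Proposition 1 (Informal).** *Let $F_p$ have a circuit of size $s$, and let $u<L$. There are exact bilinear denoisers of width $\mathrm{poly}(s)$ with*

1. *any depth $D\ge 8\lceil\log 2u\rceil$ and horizon $O(1+(\log L)/D)$, for all trajectories that reveal at most $u$ tokens per step;*
2. *depth two, for all trajectories that reveal one token per step.*

Suppose a policy reveals one position per step and chooses it without inspecting the proposals, as the top-$1$ confidence rule does. The chain rule then gives $p_{\mathcal N}=p$. So for tractable targets, the zero-infimum condition of Madeira et al. holds at $u=1$ with two layers.

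**Reveals as infinitesimals.** The output $G_p$ is affine in each row of $y$. A change $\delta$ to one row can therefore be replaced by $\epsilon\delta$, where $\epsilon^2=0$, without losing anything in the output. One Newton step propagates such a change exactly through a circuit of any depth. That step is shallow if the carry stores the gate values and the inverse Jacobian of the gate equations.

**Why the carry must restart.** We may set $\epsilon=1$ only in the output. For example, compute $ab$ as $((a+b)^2-a^2-b^2)/2$. First-order updates in $a$ make two of the squares wrong, although their difference is right. Each update thus needs a new infinitesimal, and keeping all of them would take exponential width. We instead launch a fresh computation at every step. Each one catches up with the trajectory in batches of rapidly decreasing size.

### 3.2 Passing Only Tokens Across Steps

A lower bound must allow for the mask pattern itself carrying information from earlier steps. We use the *checksum distribution* $p_\Gamma$ of a finite group $\Gamma=V$. It is uniform on
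$$\mathcal C=\{x\in\Gamma^L: x^1\cdots x^L=1\}.$$
This is a hidden Markov model whose state is the running product, and it has a circuit of size $O(Lq^2)$. Any $L-1$ of its tokens are independent and uniform.

**Proposition 2 (Informal).** *Let $\Gamma=\mathbb F_2^b$, and consider bilinear denoisers of any width.*

1. *Exactness at up to $u<L$ tokens per step requires $D>\frac12\log u-3$ and $DW>\frac12\log(L-1)-3$, even for $q=2$.*
2. *If $q\ge L^{25}$, there is no carry, and $D\le\frac12\log(L-1)-3$, then every policy has $\mathrm{TV}(p_\Gamma,p_{\mathcal N})\ge1-4/L$.*

The proofs are in Appendix B. Part 2 includes left-to-right decoding. A two-layer MDM with a carry thus samples exactly a distribution that every carry-free bilinear AR model of depth $o(\log L)$ misses almost entirely.

### 3.3 Composing Depth, Reveal Count and Window

Together, these results give the worst-case depth of exact, polynomial-width bilinear denoisers for tractable targets.

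| Setting | Depth |
|---|---|
| No carry | $\Theta(\log L)$ |
| Horizon $W$, up to $u$ tokens per step | $\Theta\big(\log 2u+(\log L)/W\big)$ |
| Unrestricted carry, one token per step | at most $2$ |

Horizon substitutes for depth until $W$ reaches order $\log L/\log 2u$. Beyond that point, the depth needed is set by the number of newly revealed tokens.

The horizon also bounds the BPTT window that is needed. In the architecture behind Proposition 1(1), consider randomly offset windows at least as long as the horizon. The expected truncated gradient then has the same zeros as the full gradient, with no contraction assumption (Proposition 3).

## 4 A Finite-Precision Version

The construction never divides. If the circuit has integer constants, we can run it modulo $2^B$, where $B$ is the bit length of a common denominator of $p$. Each layer becomes a threshold circuit of constant depth and size polynomial in $s$ and $B$.

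The separation also survives in this model, assuming nonuniform $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$. For a suitable group, carry-free threshold denoisers of constant depth and polynomial size fail under every policy, for infinitely many $L$. These circuits can simulate constant-depth log-precision transformers (Merrill and Sabharwal, 2023). Appendix C proves both statements.

## 5 Related Work

**State propagation across denoising steps.** The evidence for carries is mostly empirical. Angelis et al. (2026) find that a carried state lets a looped denoiser run fewer loops, and that the benefit disappears when many tokens are revealed at once. Both observations agree qualitatively with Section 3.3.

**Expressivity of MDMs.** Svete and Sabharwal (2025) and Jiang et al. (2026) simulate deep computations with additional tokens. We use none. Jiang et al. and Arunachalam et al. (2026) prove sampling lower bounds when the denoiser and the scheduler are both shallow circuits. Our policies are unrestricted. Wu and Cai (2026) build transformer denoisers for distributions with latent structure, recomputing the posterior at each call.

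**Dynamic complexity.** Updating an answer with shallow circuits is the subject of dynamic complexity (Patnaik and Immerman, 1997). In its terms, the carry is the auxiliary data structure and a reveal is an update. Appendix D compares the closest results and credits the techniques we use.

## 6 Conclusion

For tractable targets and bilinear layers of polynomial width, a carry changes the depth of exact denoising from the logarithm of the sequence length to the logarithm of the reveal count. A logarithmic horizon is enough to obtain the full saving.

**Limitations and Future Work.** We do not show that training finds these weights, or that natural language is tractable. The widths are polynomial but large, especially at depth two, and we prove no stability under floating-point rounding. For $u>1$, exact marginals do not remove the factorization error. The trade-off is proved tight only for bilinear layers with the readout of Section 2. Whether a carry of size near $s$ suffices is open.

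## A Theory for the upper bound

**Setting.** A polynomial map $G$ on matrices with $L$ rows is *row-multilinear* if each monomial contains at most one variable from each row. We assume that its coordinates are gates of a circuit of size $s$. This covers $G_p$: all first derivatives of a size-$s$ circuit can be computed together in size $O(s)$ (Baur and Strassen, 1983).

Write the gate equations as
$$g=\Phi(g,y):=Q(g,g)+Ag+By+c,$$
where $Q$ is bilinear, $A$ and $B$ are linear, and each coordinate involves only earlier gates. Define the matrix $M(g)$ by
$$M(g)e=e-Ae-Q(g,e)-Q(e,g).$$
It is unit lower triangular and affine in $g$. Let $g(y)$ be the vector of gate values, and let $N(y)=M(g(y))^{-1}$. Both have polynomial entries, so they can be evaluated over any commutative real algebra $R$.

**Lemma 1 (Newton step).** *Let $I$ be an ideal of $R$, let $Y$ be an input over $R$, and suppose $(g,N)\equiv(g(Y),N(Y))$ modulo $I$. Set*
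$$g'=g+N\big(\Phi(g,Y)-g\big),\qquad N'=2N-N\,M(g')\,N.$$
*Then $(g',N')\equiv(g(Y),N(Y))$ modulo $I^2$. If $R$ has dimension $\rho$, this step takes four bilinear layers of width $O(s^3\rho^2)$.*

*Proof.* Write $g^*=g(Y)$, $M^*=M(g^*)$, $N^*=N(Y)$ and $e=g^*-g$. Expanding $\Phi(g^*-e,Y)$ gives $\Phi(g,Y)-g=M^*e+Q(e,e)$. Hence
$$g^*-g'=(N^*-N)M^*e-N\,Q(e,e)\equiv0\pmod{I^2}.$$
It follows that $M(g')\equiv M^*$ modulo $I^2$, and so
$$N^*-N'\equiv(N^*-N)M^*(N^*-N)\equiv0\pmod{I^2}.$$
The four layers compute $\Phi(g,Y)-g$, then $g'$, then $M(g')N$, then $N'$, copying the other quantities. Each uses $O(s^3)$ products in $R$. One product in $R$ takes at most $\rho^2$ real products. ∎

**Theorem 1 (Shallow exact updates).** *Let $G$ be row-multilinear with a circuit of size $s$. Fix an initial input $y_0$, an integer $u\ge1$ and a depth $D\ge8\lceil\log2u\rceil$. There is a bilinear network with a carry, of depth $D$, carry dimension $\tilde O(s^2Lu)$, width $\tilde O(s^3L^2u^2)$ and horizon*
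$$W\le3\left\lceil\frac{8\log(L+1)}{D}\right\rceil-2,$$
*with the following properties on real inputs that change in at most $u$ rows per step.*

1. *From any carry, the output after inputs $y_1,\dots,y_W$ is $G(y_W)$.*
2. *Started at $y_0$ with zero carry, it outputs $G(y_j)$ at every step $j\ge0$.*

*Proof.* Put $d=\lfloor D/4\rfloor$. One call can perform $d$ Newton steps. We have $d\ge D/8$ and $2^d\ge4u^2$.

*The batches.* Define
$$k_1=L,\qquad n_a=\left\lceil\frac{\log(k_a+1)}{d}\right\rceil,\qquad k_{a+1}=u\,n_a,$$
stopping at the first index $\ell$ with $n_\ell=1$. Level $a$ will spend $n_a$ calls absorbing $k_a$ changed rows. During those calls, at most $k_{a+1}$ further rows change.

If $n_a\ge2$, then $k_{a+1}+1\le2un_a\le2^d\,n_a/2$. Therefore
$$n_{a+1}\le\lceil\log n_a\rceil\le\tfrac23n_a,$$
and the process stops. The sum $W=\sum_an_a$ satisfies $W\le n_1+\frac23(W-1)$. Thus $W\le3n_1-2$, which gives the stated bound.

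*The algebra.* Let
$$R=\mathbb R[\epsilon_1,\dots,\epsilon_\ell]\big/\big(\epsilon_1^{k_1+1},\dots,\epsilon_\ell^{k_\ell+1}\big),\qquad \rho=\dim R=\prod_a(k_a+1).$$
If $\ell=1$, then $\rho=L+1$. Suppose $\ell>1$. For $1<a<\ell$ we have $n_a\ge2$, so $4u^2<k_a+1\le2un_{a-1}$. This gives $2u<n_{a-1}$ and hence $k_a+1\le n_{a-1}^2$. Also $k_\ell+1\le2un_{\ell-1}$. Thus
$$\rho\le2u(L+1)\prod_an_a^2.$$
Since $\prod_{a\ge2}n_a\le2^{\sum_{a\ge2}n_a}\le2^{3n_2}\le(2n_1)^3$, we obtain $\rho=\tilde O(Lu)$.

*One output.* We describe $W$ stages, where stage $r$ reads $y_r$ and the result of stage $r-1$. Group the stages into consecutive levels of lengths $n_1,\dots,n_\ell$. Let $y^{(a)}$ be the input at the first stage of level $a$, and put $y^{(0)}=0$. The difference $\delta_a=y^{(a)}-y^{(a-1)}$ has at most $k_a$ nonzero rows. Since $n_\ell=1$, we have $y^{(\ell)}=y_W$. Define
$$Y_0=0,\qquad Y_a=Y_{a-1}+\epsilon_a\delta_a.$$

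Level $a$ receives $g(Y_{a-1})$, $N(Y_{a-1})$, $Y_{a-1}$ and $y^{(a-1)}$. For $a=1$, these are constants stored in the weights. The level forms $Y_a$ by a linear map and performs $dn_a$ Newton steps at $Y_a$. Its starting pair is correct modulo $\epsilon_a$, because $Y_a\equiv Y_{a-1}$ modulo $\epsilon_a$. By Lemma 1, its final pair is correct modulo $\epsilon_a^{2^{dn_a}}$. This power is zero, since $2^{dn_a}\ge k_a+1$. By induction, the last stage holds $g(Y_\ell)$, and with it $G(Y_\ell)$.

Now consider the ordinary polynomial $P(t)=G(\sum_at_a\delta_a)$. The variable $t_a$ occurs in at most $k_a$ rows of the argument. By row-multilinearity, $P$ has degree at most $k_a$ in $t_a$. So no monomial of $P$ vanishes in $R$, and the coordinates of $G(Y_\ell)$ in the monomial basis are exactly the coefficients of $P$. The last stage outputs their sum,
$$P(1,\dots,1)=G(y^{(\ell)})=G(y_W).$$
Each stage uses at most $4d\le D$ layers. Identity layers pad the depth to $D$.

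*All outputs.* Run the $W$ stages side by side. The carry has one block for each of stages $1,\dots,W-1$. At every call, stage $r$ reads the current input and block $r-1$, and writes block $r$. Stage $1$ reads no carry, and stage $W$ writes the output. This proves part 1, the horizon and the size bounds.

For part 2, let $\bar h$ be the carry after feeding $y_0$ for $W-1$ steps. Store $h-\bar h$ in place of $h$. This changes only biases, and a run from zero carry now behaves as if $W-1$ copies of $y_0$ had preceded it. ∎

**Corollary 1 (Two layers).** *If $F_p$ has a circuit of size $s$, there is a bilinear denoiser of depth two and width $\mathrm{poly}(s)$ that outputs $G_p(y(z_j))$ along every trajectory revealing at most one token per step.*

*Proof.* Let $k=56$, so that $k=8\lceil\log2k\rceil$. Apply Theorem 1 to $G_p$ with $u=D=k$ and $y_0=y(z_0)$, and call the layers $\Lambda_1,\dots,\Lambda_k$.

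Set $z_j=z_0$ for $j<0$. Let *job* $j$ evaluate this network on $y(z_j)$ and on the carry produced by job $j-k$. Jobs $-k,\dots,-1$ use the zero carry. The states $z_{j-k}$ and $z_j$ differ in at most $k$ positions, so job $j$ outputs $G_p(y(z_j))$.

We spread job $j$ over steps $j-k+1,\dots,j$. Each step makes one of $Lq+1$ *moves*: it reveals a given token at a given position, or reveals nothing. Each move adds a fixed matrix to $y$. For every sequence of $k$ moves, let $T_0[\omega_1,\dots,\omega_k]$ be the input that job $j$ would have after those moves. This table is affine in $y(z_{j-k})$ and the result of job $j-k$, both of which we keep in the carry.

At step $j-k+r$, compute
$$T_r[\omega_{r+1},\dots,\omega_k]=\Lambda_r\Big(\sum_\omega I_\omega\,T_{r-1}[\omega,\omega_{r+1},\dots,\omega_k]\Big),$$
where $I_\omega$ indicates the move just made. This indicator is affine in the current and previous inputs. The sum therefore takes one bilinear layer, and $\Lambda_r$ takes a second. At step $j$, the single entry of $T_k$ is the result of job $j$.

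The carry holds one table for each $r$, so all jobs in progress advance together. Their tables before step $0$ are constants, which we subtract as in Theorem 1. The width grows by a factor $O(k(Lq+1)^k)$, and $Lq\le s$. ∎

**Proposition 3 (Truncated gradients).** *In the architecture of Theorem 1, give stage $r$ its own arbitrary parameters $\theta_r$. Fix a trajectory, and let $\mathcal L$ be a sum of differentiable losses of the individual outputs. Detach the carry every $W'\ge W$ steps, at a uniformly random offset. The expected truncated gradient with respect to $\theta_r$ is*
$$\Big(1-\frac{W-r}{W'}\Big)\nabla_{\theta_r}\mathcal L.$$
*In particular, the expected truncated gradient vanishes exactly when the full gradient does.*

*Proof.* The output at step $j$ depends on $\theta_r$ only through its use at step $j-(W-r)$. This dependence passes through $W-r<W'$ consecutive carries. Each is detached with probability $1/W'$, and these events are disjoint. ∎

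The next result shows that Theorem 1 also applies to deep analytic networks that are exact under soft evidence. It is a variant of the completeness theorem of Broadrick et al. (2025), using the truncation argument of Strassen (1973).

**Proposition 4 (Analytic denoisers).** *Suppose a straight-line program with $s\ge Lq$ gates computes $\pi=G_p/F_p$ on a nonempty open set of positive matrices. Its gates may be inputs, constants, sums, products, or univariate functions analytic where they are applied. Then $F_p$ has an arithmetic circuit of size $O(sL^3)$.*

*Proof.* Fix a point $a$ of the open set, and put $\xi=y-a$. Represent each gate by the homogeneous parts of degrees $0,\dots,L$ of its Taylor series in $\xi$. A sum or product costs $O(L^2)$ arithmetic gates. An analytic function is replaced by its degree-$L$ Taylor polynomial at the constant term of its argument, which costs $O(L^3)$.

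Compute in this representation
$$\sum_{i,v}\xi_{i,v}\,\pi_{i,v}/y_{i,v}=\langle\xi,\nabla\ln F_p\rangle.$$
By Euler's identity, its degree-$k$ part is $k$ times that of $\ln F_p$. Divide by $k$, add the constant $\ln F_p(a)$, and exponentiate in the same representation. Since $F_p$ has degree $L$, the result is $F_p$ exactly. ∎

**Scope of the theorem.** For updates with arbitrary real evidence, small circuits are necessary as well as sufficient. Given a network satisfying part 2 of Theorem 1 for $G_p$, feed it the rows of $y$ one at a time and sum a row of the last output. This computes $F_p(y)$ with $L+1$ copies of the network.

Efficient inference on masked states alone is unlikely to suffice. Let $\phi$ be any Boolean function with polynomial-size circuits. Use tokens $(a^i,r^i)\in\{0,1\}^2$, uniform subject to $\sum_ir^i\equiv\phi(a)$ modulo $2$. With two or more masks, the marginals at masked positions are uniform. With one mask, they are given by two values of $\phi$. Unrolling an exact threshold denoiser of polynomial size, constant depth and horizon $O(\log L)$ would compute $\phi$ in polynomial size and logarithmic depth.

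## B Theory for the lower bounds

**Setting.** A *schedule* $\sigma$ is an ordered partition of the positions into nonempty reveal sets. There are at most $L^L$ schedules. For $i$ in the last set $S$ of $\sigma$, let $f^i_\sigma(\cdot\mid x)$ be the prediction at the last step when the tokens of $x$ are revealed along $\sigma$. It depends only on the tokens outside $S$.

**Lemma 2 (Predicting a checksum).** *Let $\Gamma=\mathbb F_2^b$ and $q=2^b$. Let $x$ be uniform on $\Gamma^n$, and write $\Sigma(x)=\sum_ix^i$. Suppose each $w_v(x)$, for $v\in\Gamma$, is a sum of functions of at most $k$ tokens, where $1\le k\le\sqrt n/8$. Let $f(\cdot\mid x)$ be obtained from $w(x)$ as in Section 2. Then*
$$\mathbb E\,f(\Sigma(x)\mid x)\le q^{-1/5}.$$

*Proof.* Choose a family $\mathcal A$ of subsets of $[n]$, all of size at most $n/2$, containing exactly one set from each complementary pair. For $\xi\in\mathbb F_2^n$, put
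$$\kappa(\xi)=2^{1-n}\sum_{T\in\mathcal A}\chi_T(\xi),\qquad\chi_T(\xi)=(-1)^{\sum_{i\in T}\xi_i}.$$
Then $\kappa(0)=1$. The characters indexed by $\mathcal A$ are orthogonal on each of the two parity classes of $\mathbb F_2^n$. Hence $\kappa^2$ sums to $1$ on each class.

Let $x_{(t)}\in\mathbb F_2^n$ collect the $t$-th bits of the tokens, and put $K(x)=\prod_{t=1}^b\kappa(x_{(t)})$. Then $K(0)=1$, and $K^2$ sums to $1$ on each fiber of $\Sigma$. Define the $q^n\times q^n$ matrix
$$U_{x,x'}=f(\Sigma(x')\mid x)\,K(x+x').$$
Its trace is $q^n\,\mathbb E f(\Sigma(x)\mid x)$. Row $x$ has squared norm $\sum_vf(v\mid x)^2\le1$, so $\|U\|_F^2\le q^n$.

To bound the rank, write $f(v\mid x)=c(x)w_v(x)$. Every column of $U$ is $c(x)$ times a linear combination of the functions $\prod_t\chi_{T_t}(x_{(t)})$ with all $|T_t|\le n/2+k$. Every binomial coefficient of order $n$ is at most $2^n/\sqrt n$. The number of subsets of size at most $n/2+k$ is therefore at most
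$$\Big(\frac12+\frac{k+1}{\sqrt n}\Big)2^n\le\frac34\,2^n.$$
Thus $\operatorname{rank}U\le(3/4)^bq^n$. The inequality $\operatorname{tr}U\le\sqrt{\operatorname{rank}U}\,\|U\|_F$ now bounds the expectation by $(3/4)^{b/2}\le q^{-1/5}$. ∎

**Lemma 3 (From prediction to sampling).** *Let $\Gamma$ be any group of order $q$, and let $\mathcal S$ contain every schedule that the policy can produce. Suppose that, for some $H\ge1$:*

- *the schedules in $\mathcal S$ with any given last set yield at most $H$ distinct functions $f_\sigma$;*
- *$q\ge HL^6$;*
- *$\mathbb E_{x\sim p_\Gamma}f^i_\sigma(x^i\mid x)\le1/(HL^5)$ whenever $\sigma\in\mathcal S$ has last set $\{i\}$.*

*Then $\mathrm{TV}(p_\Gamma,p_{\mathcal N})\ge1-4/L$.*

*Proof.* Put $\eta=L^{-3}$. Let $E$ be the set of $x\in\mathcal C$ for which some $\sigma\in\mathcal S$ has $f_\sigma^i(x^i\mid x)\ge\eta$ at every $i$ in its last set.

We first bound $p_\Gamma(E)$. By Markov's inequality, last sets of size one contribute at most $LH/(HL^5\eta)=1/L$. For a last set of size $k\ge2$, condition on the tokens outside it. Any $k-1$ of its tokens are then independent and uniform. Each position has at most $1/\eta$ values with predicted probability at least $\eta$. These sets therefore contribute at most
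$$H\sum_{k\ge2}L^k(\eta q)^{1-k}\le\sum_{k\ge2}L^{3-2k}\le2/L.$$
So $p_\Gamma(\mathcal C\setminus E)\ge1-3/L$.

Next consider one step of the sampler and one masked position $i$. Given the past and the other proposals, exactly one proposal at $i$ completes the sequence to an element of $\mathcal C$. The probability that this value is drawn and has predicted probability below $\eta$ is at most $\eta$. An output in $\mathcal C\setminus E$ requires such an event at the last step. There are at most $L$ steps and $L$ positions, so $p_{\mathcal N}(\mathcal C\setminus E)\le L^2\eta=1/L$. ∎

**Theorem 2 (Depth lower bounds).** *Let $\Gamma=\mathbb F_2^b$. Consider a bilinear denoiser of depth $D$ and any width, in either of two cases.*

- *(a) It has horizon $W$, and $2^{DW}\le\sqrt{L-1}/8$. Let $\mathcal S$ contain all schedules.*
- *(b) Its carry is unrestricted, and $2^D\le\sqrt u/8$. Let $\mathcal S$ contain the schedules whose last two sets have sizes $u$ and $1$.*

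*Then the following hold.*

1. *Every $\sigma\in\mathcal S$ with last set $\{i\}$ has $\mathbb E_{x\sim p_\Gamma}f_\sigma^i(x^i\mid x)\le q^{-1/5}$. An exact denoiser would give $1$.*
2. *Suppose $q\ge L^{5L+25}$, or suppose there is no carry and $q\ge L^{25}$. Then every policy whose schedules lie in $\mathcal S$ has $\mathrm{TV}(p_\Gamma,p_{\mathcal N})\ge1-4/L$.*

*Proof.* In case (a), the last output can be obtained by running at most $W$ calls from zero carry. It is therefore a polynomial of degree at most $2^{DW}$ in the entries of their inputs. With $\sigma$ fixed, each entry depends on at most one token. The $L-1$ visible tokens are uniform, and $x^i$ is their sum. Apply Lemma 2 with $n=L-1$.

In case (b), condition on the tokens outside the last two sets. The carry entering the last call is then fixed, because it was computed while both sets were masked. The last output is a sum of functions of at most $2^D$ of the $u$ newly revealed tokens. These tokens are uniform, and $x^i$ is their sum plus a constant. Apply Lemma 2 with $n=u$. This proves part 1.

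Part 2 follows from Lemma 3. Take $H=L^L$ in general. Without a carry, $f_\sigma$ depends only on the last set, so take $H=1$. ∎

Case (b) covers top-$u$ decoding when $u$ divides $L-1$. In that setting the denoiser of Theorem 1 samples $p_\Gamma$ exactly, so the failure is due to depth and not to factorization.

**Corollary 2 (The trade-off).** *Let $1\le u<L$ and $W\ge1$. Consider bilinear denoisers of horizon $W$ and width polynomial in the circuit size of the target. The least depth that gives exactness for every target, on all trajectories revealing at most $u$ tokens per step, is*
$$\Theta\Big(\log2u+\frac{\log L}{W}\Big).$$
*The lower bound holds for $q=2$ and unlimited width.*

*Proof.* For the upper bound, take $D$ in Theorem 1 large enough that $8\log(L+1)/D\le\lceil W/3\rceil$. The horizon is then at most $3\lceil W/3\rceil-2\le W$. For the lower bound, Theorem 2(1) gives $DW>\frac12\log(L-1)-3$ and $D>\frac12\log u-3$. Combine these with $D\ge1$. ∎

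## C Theory at finite precision

All circuit families here are nonuniform. We use two published facts.

- Iterated addition, multiplication and division of binary integers have threshold circuits of constant depth and polynomial size (Hesse et al., 2002).
- For each $\tau\ne1$ in the alternating group $A_5$, deciding whether a product of elements of $A_5$ equals $1$ or $\tau$ is $\mathsf{NC}^1$-hard under projections. This is the construction of Barrington (1989), which applies to every $\tau$ because every element of $A_5$ is a commutator.

**Theorem 3 (Threshold circuits).**

1. *In Theorem 1, suppose $u\le L$ and that the circuit constants and inputs are integers. Then $G(y_j)$ modulo $2^B$ is computed by a threshold circuit of depth $O(D)$ and size $\mathrm{poly}(s,B,D)$, with a Boolean carry and the same horizon. In particular, if $ZF_p$ has a size-$s$ circuit with integer constants for a positive integer $Z<2^B$, this gives an exact denoiser for $p$.*
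2. *Assume $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$. Let $\Gamma=A_5^b$, with $b$ least such that $q=60^b\ge L^6$. Consider any family of carry-free denoisers whose integer outputs $w$ are computed by threshold circuits of constant depth and polynomial size. For infinitely many $L$, every policy has $\mathrm{TV}(p_\Gamma,p_{\mathcal N})\ge1-4/L$.*

*Proof.* (1) All weights in the construction are integers. This includes $N(0)$, the inverse of a unit triangular integer matrix. We may therefore reduce every operation modulo $2^B$. Each bilinear layer then has constant threshold depth. On masked states, the entries of $ZG_p$ are integers in $[0,Z]$, so their residues determine them.

(2) By Lemma 3 with $H=1$, it suffices to show the following for infinitely many $L$. Whenever a single position is masked, the correct token receives expected probability at most $2/q$.

Suppose instead that for every large $L$ some position $i$ exceeds this value. List the other $n=L-1$ tokens cyclically from $i+1$, so that $x^i$ is the inverse of their product. We obtain a predictor $P(\cdot\mid g)$ for the product $\Pi(g)$ of $g\in\Gamma^n$. For uniform $g$, define
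$$\mu(e)=\mathbb E\,P\big(e\,\Pi(g)\mid g\big).$$
Then $\mu(1)>2/q$ and $\sum_e\mu(e)\le1$, so some element has $\mu$ at most $1/q$. Move from $1$ to that element one coordinate at a time. This yields $e\in\Gamma$ and an element $\tau\ne1$ of a single factor $A_5$ with
$$\mu(e)-\mu(e\tau^{-1})>1/(bq).$$

Given any $g$ with product $\gamma$, draw $r_1,\dots,r_n$ independently and uniformly from $\Gamma$. Put $r_0=1$ and $g'_t=r_{t-1}^{-1}g_tr_t$. Then $g'$ is uniform and $\Pi(g')=\gamma r_n$, so
$$\mathbb E_r\,P(er_n\mid g')=\mu(e\gamma^{-1}).$$
By Hoeffding's inequality and a union bound over the $q^n$ inputs, a fixed list of $\mathrm{poly}(L)$ choices of $r$ estimates this mean within $1/(8bq)$ for all $g$.

For fixed $r$, each $g'_t$ is a table lookup. The value $P(er_n\mid g')$ is zero or a ratio of integers, so it can be computed within $1/(8bq)$ in constant threshold depth. Averaging then distinguishes $\gamma=1$ from $\gamma=\tau$. This puts $\mathsf{NC}^1$ inside $\mathsf{TC}^0$, a contradiction. ∎

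Taking $u=1$, $D=8$ and one variable per row in part 1 gives the statement about multilinear polynomials in the introduction.

## D Relation to the closest work

**PUMBA: from a capacity assumption to a construction.** The three parameters we study, and the comparison with AR models, come from Madeira et al. (2026). Their theorem concerns optimization within a class of samplers. Ours determines what shallow bilinear members of that class can compute on tractable targets.

**Depth reduction: from one evaluation to a trajectory.** The horizon-one case of Theorem 1 is a form of the theorem of Valiant et al. (1983), and we do not claim it as new. Lemma 1 is classical Newton–Hensel lifting (see Brent and Kung, 1978). The new step is to attach a separate nilpotent variable to each batch of changes. Only the *output* of the circuit then needs to be multilinear.

**Dynamic complexity: from individual problems to a class.** Constant-depth updates are known for reachability (Hesse, 2003) and context-free languages (Gelade et al., 2012). Datta et al. (2018) use low-rank matrix updates to maintain reachability and distances under polylogarithmic batches in constant threshold depth, which is stronger than our bound for those problems. Datta et al. (2024) treat such batches for several further problems in depth $O(\log\log n)$. The general results discussed by Vortmeier and Zeume (2019) use quasi-polynomial size. Theorem 3 needs polynomial size and no structure inside the circuit. Recomputing in the background and then catching up is the "muddling" strategy of Datta et al. (2017), which we apply at several nested scales.

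**Lower bounds: from one parity to every policy.** Lemma 2 adapts the dimension arguments of Smolensky (1987) and Aspnes et al. (1994). Its bound decays exponentially in the number of checksum bits, which lets Lemma 3 take a union bound over everything the policy could write in the mask. The randomization in Theorem 3 is due to Kilian (1988).
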